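\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathbf F}
\newcommand{\br}{\mathbf r}
\newcommand{\M}{\mathcal M}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hidden ancestors decide when annealed counting is exact\\ in spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean number of configurations with a given property is easy to compute in a spin glass, but it can be exponentially larger than the typical number. We determine when the two agree, for volumes on the exponential scale, in Gaussian spherical models with finitely many interactions of degree at least two. The pattern of a fixed number of real replicas records their energies, their gradients, the gradients in the directions of those gradients, and so on. We prove that every pattern with a finite annealed exponent obeys an all-or-nothing law: with high probability it is either absent or present with its annealed volume. The alternative is decided by the stable solutions of explicit matrix equations. These describe hidden ancestors of the pattern, and the most negative ancestor complexity gives, in a suitable limit, the exponent of the probability that the pattern occurs. We deduce a necessary and sufficient condition, in finitely many variables, for the annealed volume at given energies and nondegenerate gradients to be the typical one. No ultrametric ansatz and no convexity are assumed.
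\end{abstract}

\section{Introduction}

Baviera and Virasoro \cite{BV}, following earlier work on real replicas \cite{KPV,Mon}, proposed to explore a rugged landscape by counting states inside clusters, clusters inside superclusters, and so on. Their counts are logarithms of averages. They read them with a rule borrowed from Derrida's Generalised Random Energy Model \cite{Der}. The product $\mathcal N_{\mathcal V}\,\mathcal N_{\mathcal S\in\mathcal V}$ of the number of clusters and the number of states per cluster is trusted when it is large and the clusters themselves are numerous, even if a typical cluster contains no such state.

In Derrida's model the rule is justified because the tree is part of the definition. In a $p$-spin glass it raises three questions. What are the clusters of a configuration that is far from equilibrium? Is a shortage of clusters the only way in which an annealed count can fail? And does the answer depend on the configurations being arranged ultrametrically?

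We answer these questions for Gaussian spherical models. The step that makes this possible is to describe a group of configurations by everything that can be reached from it by taking gradients repeatedly. We call this description its \emph{pattern}. Theorem~\ref{main} says that a pattern with a finite annealed exponent is either absent or present with its annealed volume. It is absent precisely when ancestors of negative complexity forbid it, and the ancestors are found by solving a matrix equation. A typical count strictly between zero and the annealed one therefore arises only by adding up different patterns, of which the most abundant on average do not exist.

Annealed counts of critical points were computed in \cite{CS,ABC}. The second moment method confirms them for the deep critical points of pure models \cite{Sub17} and of some mixtures \cite{BSZ}. For saddles of general mixtures the question was studied with replicas in \cite{KD}. Free energies of non-convex multi-species and of vector spherical models have recently been determined \cite{CM,Chen}. Those works concern Hamiltonians that are linear in the couplings, whereas conditions on gradients are not of this form. We know of no earlier necessary and sufficient condition for general patterns.

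There are two close relatives in other settings. For a symmetric matrix the analogue of a pattern is a sequence of Jacobi coefficients, and the analogue of our theorem is contained in the Killip--Simon sum rule and its large deviation proof \cite{KS,GNR}. The ancestors are then the eigenvectors outside the bulk. For random regular graphs the analogue of the annealed exponent is Bowen's $f$-invariant \cite{Bow}. Necessary conditions and sufficient conditions for occurrence are given there in \cite{BBS}.

Several ideas in the proof are borrowed. Conditioning on iterated gradients comes from \cite{Bol,Bel}, and quiet planting from \cite{AC,KZ}. The robustness of a free energy carried by many orthogonal replicas is Subag's idea \cite{Sub18}, also used in \cite{HS}. Our chaos estimate combines Lata\l a's argument \cite[\S1.4]{Tal11} with Chatterjee's spectral interpolation \cite{Cha}. Proposition~\ref{K} extends formulas of the kind known for planted tensors \cite{CMX} and generalised linear models \cite{BKM} to the case where energies and gradients are planted together.

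Section 2 defines patterns and states the results. Section 3 shows that a single occurrence of a pattern brings many others with it. Section 4 interprets the matrix equations and computes the cost of planting. Section 5 completes the proofs, and Section 6 discusses what is left open.

\section{The proposal: real replicas described to all depths}

\subsection{Revealing the surroundings of a group of replicas}

A \emph{landscape} is a finite family $T=(T_i)$ of tensors $T_i\in(\R^N)^{\otimes d_i}$, with fixed degrees $d_i\ge2$. Under the \emph{standard} law $\gamma$ all entries are independent $\mathcal N(0,1/N)$. A mixed spherical Hamiltonian is $H(\sqrt N x)=-N\sum_i c_iT_i(x,\dots,x)$ with $|x|=1$. We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\|T\|$ for the largest value of the $T_i$ on unit vectors. Recall that $\gamma(\|T\|>M_0+u)\le e^{-Nu^2/2}$ for a constant $M_0$.

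Real replicas with prescribed overlaps are fixed linear combinations of the columns of a \emph{frame} $X$, an $N\times k$ matrix with orthonormal columns. The rank $k$ does not depend on $N$. Both $dX$ and $\vol$ refer to the uniform probability measure on frames.

A \emph{slot} is a pair $(i,j)$ with $1\le j\le d_i$. For a space $V$ and a linear map $L$ put
\[
\F(V)=\bigoplus_{(i,j)}V^{\otimes(d_i-1)},\qquad \F(L)=\bigoplus_{(i,j)}L^{\otimes(d_i-1)} .
\]
Given $a=(a_1,\dots,a_{d_i})$, let $\hat a_j$ be the tensor product of these vectors with $a_j$ omitted, placed in the summand $(i,j)$. The \emph{gradient map} $\partial T:\F(\R^N)\to\R^N$ is defined by $\ip{a_j}{\partial T\,\hat a_j}=T_i(a)$.

The \emph{jet} of $T$ on a subspace $V$ consists of the entries with at most one index outside $V$, in a basis adapted to $V$. The remaining entries form a tensor $\Pi_VT$, and $\|\Pi_VT\|\le c\|T\|$. Orthogonal projection onto $V$ is written $P_V$.

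Let $V_0$ be the span of $X$ and let $V_{n+1}=V_n+\partial T\,\F(V_n)$. We abbreviate $P_{V_n}$ to $P_n$. In passing from the jet on $V_{n-1}$ to the jet on $V_n$ we uncover a \emph{block} of new entries, which has two parts:
\begin{itemize}
\item the entries $S_n$ on $V_n$ with at least two indices outside $V_{n-1}$;
\item the transverse gradients $g_n=P_n^\perp\partial T$, restricted to $\F(V_n)\ominus\F(V_{n-1})$.
\end{itemize}
For $n=0$ we take all entries on $V_0$ and all of $\F(V_0)$. Put $C_n=g_n^*g_n$. When $C_n>0$, the columns of $g_nC_n^{-1/2}$ extend the basis of $V_n$ to an orthonormal basis of $V_{n+1}$, the \emph{Lanczos basis}. In this basis $\tau_n(T,X)=(S_n,C_n)$ lies in a space that does not depend on $N$. We call these pairs the \emph{data} of $X$, and we call $\tau_0(T,X)$ its \emph{type}. The type lists the energies on the span of $X$ and the inner products of the gradients there.

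Three facts follow directly from the construction.
\begin{itemize}
\item[(F1)] Under $\gamma\otimes dX$, given $X$ and the jet on $V_n$, the tensor $\Pi_{V_n}T$ is standard Gaussian. Hence the $\tau_n$ are independent. The Lanczos basis is uniform and independent of them.
\item[(F2)] In the Lanczos basis, the nonzero entries of the jet on $V_n$ are those of $S_j$ and $C_j^{1/2}$, $j\le n$.
\item[(F3)] The data up to a fixed depth are Lipschitz in $X$, and in $T$ for the norm $\|\cdot\|$, uniformly in $N$, as long as $\|T\|$ and the $C_j^{-1}$ stay bounded.
\end{itemize}

A \emph{pattern} is a sequence $\pi=(\tau_0,\tau_1,\dots)$ of possible data with all $C_n>0$. The value $(S,C)=(0,1)$ is called standard. Define
\[
J(S,C)=\tfrac12|S|^2+\tfrac12\tr(C-1-\log C),\qquad J(\pi)=\sum_{n\ge0}J(\tau_n).
\]
Let $\Omega_{l,\delta}$ be the set of frames whose data up to depth $l$ are at distance less than $\delta$ from those of $\pi$. We write $\Lim$ for $N\to\infty$ followed by $\delta\downarrow0$ and $l\to\infty$, when the upper and lower limits in $N$ lead to the same answer. By (F1) and the large deviation principle for Gaussian vectors and Wishart matrices, the annealed count is
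\begin{equation}\label{ann}
\Lim\ \frac1N\log\E\vol\Omega_{l,\delta}=-J(\pi).
\end{equation}

\subsection{Clusters and their complexity}

Let $\tau=(S,C)$ be a type of rank $k$ with $C>0$. Put $V=\R^k$ and $V^+=V\oplus\F(V)$. Let $\theta=(\theta_i)$ be the landscape on $V^+$ that equals $S$ on $V$, whose transverse gradient at $V$ is the matrix $C^{1/2}-C^{-1/2}$, and whose other entries vanish. Define $Y:\F(V^+)\to V^+$ and a symmetric operator $D$ on $\F(V^+)$ by
\[
Y=\partial\theta+C^{-1/2}P_{\F(V)},\qquad D=Y^*Y-P_{\F(V)} .
\]
The second term of $Y$ takes values in the summand $\F(V)$ of $V^+$. Since $Y^*Y\ge CP_{\F(V)}$, we have $D>-1$.

For a symmetric matrix $0\le r\le1$ on $V^+$, put $\br=\F(r)$ and $\Gamma=(1+D\br)^{-1}Y^*$. The \emph{saddle point equation} is
\begin{equation}\label{sp}
r=Y\br\,\Gamma .
\end{equation}
A solution is \emph{stable} if the iteration
\begin{equation}\label{stab}
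\rho_0=r^2,\qquad \rho_{n+1}=r-\Gamma^*\big(\br-\F(\rho_n)\big)\Gamma
\end{equation}
converges to $r$. Its \emph{complexity} is
\begin{equation}\label{Sigma}
\Sigma_\tau(r)=\frac12\sum_i(d_i-1)\ip{\theta_i}{r^{\otimes d_i}\theta_i}+\frac12\log\det(1+D\br)-\frac12\tr(D\br).
\end{equation}
Section 4 shows that stable solutions describe clusters and that $N\Sigma_\tau(r)$ plays the part of $\log\mathcal N_{\mathcal V}$. Let
\[
\kappa(\tau)=\sup\{-\Sigma_\tau(r):\ r\text{ is a stable solution of \eqref{sp}}\}.
\]
The solution $r=0$ is stable and has complexity zero. Thus $\kappa\ge0$, and $\kappa=0$ means that no cluster has negative complexity.

For a pattern $\pi$, let $\sigma_n$ be the type of the Lanczos basis of $V_n$. By (F2) it is an explicit function of $\tau_0,\dots,\tau_n$, and $\sigma_0=\tau_0$. For any type $\sigma=(S,C)$ and $0<t<1$, put $\sigma^t=(\sqrt{1-t}\,S,\,(1-t)C+t)$. Finally let
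\[
I(\pi)=\sup_{0<t<1}\ \limsup_{n\to\infty}\ \kappa(\sigma_n^t).
\]

\begin{theorem}\label{main}
Let $T$ have law $\gamma$ and let $\pi$ be a pattern with $J(\pi)<\infty$.
\begin{itemize}
\item[(a)] $\Lim\frac1N\log\gamma(\Omega_{l,\delta}\ne\emptyset)=-I(\pi)$.
\item[(b)] If $I(\pi)=0$, then for all $l,\delta$ we have $\vol\Omega_{l,\delta}\ge e^{-NJ(\pi)-o(N)}$ with probability tending to one. Consequently $\Lim\frac1N\log\vol\Omega_{l,\delta}=-J(\pi)$ in probability.
\item[(c)] If $\tau_j$ is standard for all $j>n$, then $I(\pi)=\sup_{0<t<1}\kappa(\sigma_n^t)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $T$ have law $\gamma$.
\begin{itemize}
\item[(a)] Let $\tau=(S,C)$ with $C>0$. The volume of the frames whose type is within $\delta$ of $\tau$ has the annealed exponent $-J(\tau)$, in probability as $N\to\infty$ and then $\delta\downarrow0$, if and only if $\kappa(\tau^t)=0$ for all $0<t<1$.
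\item[(b)] For every continuous function $f$ of the type, in probability,
\[
\frac1N\log\int e^{Nf(\tau_0(T,X))}dX\longrightarrow\sup\{f(\tau_0)-J(\pi):\ J(\pi)<\infty,\ I(\pi)=0\}.
\]
\end{itemize}
\end{corollary}

As an illustration, take the pure $p$-spin model with $p\ge3$, one replica, $S=\beta$ and $C=1$. A solution of \eqref{sp} is determined by its entry $q$ on $V$, which satisfies $q/(1-q)=p\beta^2q^{p-1}$. The corresponding entry of \eqref{stab} evolves by the convex increasing map
\[
\rho\mapsto q-p\beta^2(1-q)^2(q^{p-1}-\rho^{p-1}).
\]
For $q>0$ its slope at $q$ is $(p-1)(1-q)$. With $y_1=1-q$, stability and complexity therefore read
\[
y_1\le\frac1{p-1},\qquad \Sigma=-\frac12\Big(1-y_1+\log y_1+\frac{(1-y_1)^2}{p\,y_1}\Big).
\]
These are the Plefka condition and the expression for $\log\mathcal N_{\mathcal V}$ in \cite{BV,CS}.

\section{Calculations with planted landscapes}

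For $\tau=(S,C)$ with $C>0$ define the affine function
\[
f_\tau(S',C')=\ip S{S'}-\tfrac12|S|^2+\tfrac12\tr[(1-C^{-1})C']-\tfrac12\log\det C,
\]
so that $f_\tau(\tau)=J(\tau)$. We absorb a correction $O(1/N)$ into its constant term. Then $e^{Nf_\tau}$ is the density that gives the first part of a standard block the mean $S$, and gives the rows of its second part the covariance $C/N$.

Let $\QQ_n$ be the law of $(G,X)$ with density $\exp N\sum_{j\le n}f_{\tau_j}(\tau_j(G,X))$ with respect to $\gamma\otimes dX$. Its data converge to $\tau_0,\dots,\tau_n$ and are standard in the limit beyond depth $n$. For $n'\ge n$, the tensor $\Pi_{V_{n'}}G$ is standard given $X$ and the jet on $V_{n'}$. Under its own law, the marginal density of $G$ exceeds $e^{-\sqrt N}$ with high probability. Hence, with high probability,
\begin{equation}\label{dens}
\text{the density of $X$ given $G$, evaluated at $X$, is at most }e^{N\sum_{j\le n}J(\tau_j)+o(N)} .
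\end{equation}

For $n=0$ we write $\PP_\tau$ instead of $\QQ_0$, and put
\[
\Lambda_\tau(G)=\frac1N\log\int e^{Nf_\tau(\tau_0(G,X))}dX,\qquad K_N(\tau)=\E_{\PP_\tau}\Lambda_\tau(G).
\]
Thus $NK_N(\tau)$ is the relative entropy of the planted landscape with respect to $\gamma$. The Gibbs measure $\mu_{\tau,G}$ of this integral is the conditional law of $X$ given $G$ under $\PP_\tau$. Since $|\nabla\Lambda_\tau|\le c(1+\|G\|)$, the Poincar\'e inequality gives $\Lambda_\tau-K_N(\tau)\to0$ in probability under $\PP_\tau$.

Noise is added by setting $G^t=\sqrt{1-t}\,G+\sqrt t\,W$, with $W$ standard and independent. This takes $\PP_\tau$ to $\PP_{\tau^t}$. Under $\QQ_n$, the type of the basis of $V_n$ in $G^t$ tends to $\sigma_n^t$. Matching the polar factors of the transverse gradients and the Gaussian remainders, we find that
\begin{equation}\label{match}
\text{$G^t$ can be coupled to a landscape of law $\PP_{\sigma_n^t}$ at mean square distance $o(1)$.}
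\end{equation}
We also use Talagrand's transport inequality \cite{Tal96}: a law of relative entropy $NK$ with respect to independent $\mathcal N(0,1/N)$ variables can be coupled to them at mean square distance at most $2K$.

The \emph{terms} of $(G,X)$ of depth $0$ are the columns of $X$. Those of depth at most $n+1$ also include the vectors $\partial G\,\hat a_j$, where $\hat a_j$ is a product of terms of depth at most $n$. The terms of depth at most $n$ span $V_n$. By the chain rule, the derivative of a term $v$ in the direction of a tensor $U$ is a finite sum
\begin{equation}\label{chain}
\sum_\nu L_\nu\,\partial U\,\phi_\nu .
\end{equation}
Each $\phi_\nu$ is a product of terms of smaller depth, and each $L_\nu$ is a matrix whose operator norm is bounded by a polynomial in $\|G\|$. Under the planted laws, $\|G\|$ has Gaussian tails at rate $N$ beyond a constant. We may therefore treat such polynomials as constants, with errors $o(1)$.

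\subsection{Noisy samples share only what the gradients reveal}

\begin{lemma}\label{chaos}
Let $(G,X)$ have law $\QQ_{n_0}$. Fix $0<t<1$ and a type $\sigma$ of any rank with $C>0$. Sample $Z$ from $\mu_{\sigma,G^t}$. For a term $v$ of $(G^t,Z)$ let $\M_v=\E[vv^*\mid G,X]$. Then, with $P_n$ computed from $(G,X)$,
\[
\lim_{n\to\infty}\limsup_{N\to\infty}\E|P_n^\perp\M_vP_n^\perp|^2=0 .
\]
\end{lemma}

\begin{proof}
Fix $n\ge n_0$ and write $P=P_n^\perp$, $Q=P_{n+1}-P_n$ and $\Pi=\Pi_{V_n}$. Take two versions $G^1,G^2$ of $G^t$ with independent noises. Given $X$ and the jet of $G$ on $V_n$, their jets on $V_n$ are independent, while $\Pi G^1$ and $\Pi G^2$ are standard with correlation $1-t$. Replace this correlation by a parameter $u\in[0,1]$, and sample $Z^1,Z^2$ from the two Gibbs measures.

Let $v,v'$ range over all terms up to a fixed depth, at least one. A superscript indicates the system. Put
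\[
R=\sum_{v,v'}\ip{Pv^1}{v'^2}^2,\qquad e=\sum_v\big(|Qv^1|^2+|Qv^2|^2\big),\qquad \psi=\lambda(R+e)-e,
\]
where $0<\lambda\le1$. Let $\Phi(u,\lambda)=N^{-1}\E\log\langle e^{N\psi}\rangle$, the bracket being the product Gibbs average. The constants below do not depend on $n$.

At $u=0$ we may rotate the second system by an independent uniform rotation of $V_{n+1}^\perp$. We have $R\le2R'+ce$, where $R'$ is defined with $P_{n+1}^\perp$ in place of $P$. For a small constant $\lambda_0$ it follows that $\psi\le2\lambda_0R'$, and that the average of $e^{2\lambda_0NR'}$ over rotations is bounded. By Jensen's inequality, $\Phi(0,\lambda_0)\le o(1)$.

We claim that
\begin{equation}\label{lat}
\partial_u\Phi\le c\,\partial_\lambda\Phi+o(1).
\end{equation}
Let $\mu$ be the product Gibbs measure tilted by $e^{N\psi}$, so that $\partial_\lambda\Phi=\E\mu(R+e)$. Let $f^1,f^2$ be the values of $f_\sigma$ in the two systems, and let $\nabla_1,\nabla_2$ be the gradients in $G^1,G^2$. Gaussian interpolation gives
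\[
\partial_u\Phi=\frac1N\E\,\mu\big(\tr(\Pi\nabla_1\nabla_2\psi)\big)+\E\,\tr\operatorname{Cov}_\mu\big(\Pi\nabla_1(f^1+\psi),\,\Pi\nabla_2(f^2+\psi)\big).
\]
The projection $\Pi$ is a sum of tensor products of $P$ and $1-P$, each containing $P$ at least twice. We use this in the following estimates.

The gradient $\nabla_af^a$ is a bounded combination of products of terms of system $a$. The pairing of $\Pi\nabla_1f^1$ with $\nabla_2f^2$ is therefore at most $cR$. By \eqref{chain}, $\nabla_a\psi$ is a sum of products in which every factor but one is a term of system $a$, and the remaining factor has norm at most $c\sqrt{R+e}$. When it is paired through $\Pi$ with the gradient of $f$ in the other system, at least one $P$ stands between two terms. This gives $c\sqrt R\sqrt{R+e}$. Two gradients of $\psi$ give $c(R+e)$.

In the trace, the only contribution not obviously $O(1/N)$ is $\ip{Pv^1}{v'^2}$ times the normalised trace of the mixed derivative of this inner product. Expand both derivatives by \eqref{chain}. If the two free slots differ, the result is $O(1/N)$. If they agree, another slot carries $P$ between two terms, which gives a factor at most $c\sqrt R$. So the trace contributes at most $c\,\E\mu(R)+o(1)$.

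The covariance also involves two independent samples from $\mu$. The same estimates apply to them, with $R$ in some places averaged over the product $\tilde\mu$ of the two marginals of $\mu$. Now $\mu$ maximises the mean of $N\psi$ minus the relative entropy with respect to a product measure, and $\tilde\mu$ has no larger relative entropy. Hence $\tilde\mu(\psi)\le\mu(\psi)$. Since $\tilde\mu(e)=\mu(e)$, this says $\tilde\mu(R)\le\mu(R)$. This proves \eqref{lat}.

Choose $0<u_0<1-t$ with $cu_0\le\lambda_0/2$. By \eqref{lat}, $\Phi(u_0,\lambda_0/2)\le o(1)$. Write $\chi(u)=\E\langle R\rangle$. Jensen's inequality gives $\chi(u_0)\le c\,\E\langle e\rangle+o(1)$. Expanding in Hermite polynomials of $\Pi G^1$ and $\Pi G^2$ shows that $\chi$ is a power series with nonnegative coefficients, and $\chi(1)\le c$. By H\"older's inequality, $\chi(1-t)\le c\,\chi(u_0)^\alpha$, where $u_0^\alpha=1-t$.

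Finally, $\chi(1-t)=\E|P\sum_v\M_vP|^2$ is nonincreasing in $n$. The projections $Q$ for different $n$ are orthogonal, so the sum over $n$ of $\E\langle e\rangle$ is bounded. Among any $m$ consecutive values of $n$ there is thus one with $\E\langle e\rangle\le c/m$. The lemma follows.
\end{proof}

\subsection{One occurrence brings the others with it}

Call a random pair $(T,X)$ \emph{tame} if its density with respect to $\gamma\otimes dX$ is at most $e^{O(N)}$. We obtain a tame pair if we condition $T$ on an event of probability $e^{-O(N)}$, select a frame in any measurable way, and replace it by a uniform point of a ball of fixed radius around it.

\begin{lemma}\label{copies}
Fix $\QQ_{n_0}$, $t$ and $\sigma$ as in Lemma~\ref{chaos}, and $M,\delta>0$. For every sequence of dimensions there are a subsequence and a depth $n\ge n_0$ with the following property.

Let $(T,X)$ be tame, with $\|T\|\le M$. Let $h$ be a random matrix with $|h|\le M$ whose columns are orthogonal to $V_n$. Form $T^\circ$ by keeping $\Pi_{V_n}T$ and the Lanczos basis of $V_{n+1}$, and replacing the data up to depth $n$ by $\tau_0,\dots,\tau_{n_0}$ followed by standard values. Then there is a coupling with $G$ of law $\QQ_{n_0}$ such that, using the same noise for both and sampling $Z$ from $\mu_{\sigma,G^t}$,
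\[
\E\Big[\big|\tau_0((T^\circ)^t,Z)-\tau_0(G^t,Z)\big|+|Z^*h|\Big]\le\delta+o(1).
\]
The depth $n$ does not depend on the constant in the definition of tameness.
\end{lemma}

\begin{proof}
In the setting of Lemma~\ref{chaos}, pass to a subsequence along which $\E|P_nZ|^2$ converges for every $n$. The limits increase and are bounded. Given $\eta>0$, we can thus choose $n$ so that $\lim_N\E|(P_{n'}-P_n)Z|^2\le\eta^2$ for all $n'\ge n$.

Apply an independent uniform rotation to $(T,X,h)$, so that the basis of $V_{n+1}$ is uniform. Given this basis, the law of $\Pi_{V_n}T$ has expected relative entropy $O(N)$ with respect to the standard one, by (F1) and the chain rule. By the transport inequality it can be coupled to a standard tensor at mean square distance $O(1)$. Build $G$ from this standard tensor, the same basis, and independent data drawn as under $\QQ_{n_0}$. By (F2),
\[
T^\circ=G+U+o(1),\qquad U=\Pi_{V_n}(T-G),\qquad \E|U|^2=O(1),\qquad \|U\|\le c(M+\|G\|).
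\]

It suffices to bound $|\partial U\,\F(Z)|$ and $|Z^*h|$. Write
\[
Z=P_nZ+(P_{n'}-P_n)Z+P_{n'}^\perp Z,
\]
with the projections computed from $(G,X)$. Deleting the middle part changes both quantities by $O(\eta)$ in expectation, with a constant independent of $n$ and of tameness. Also $\partial U\,\F(P_nZ)=0$ and $(P_nZ)^*h=0$. In every remaining contribution, $U$ or $h$ is contracted in some slot with $P_{n'}^\perp v$, for a column $v$ of $Z$. Given $(G,X,U,h)$, its mean square is at most
\[
(|U|^2+|h|^2)\,|P_{n'}^\perp\M_vP_{n'}^\perp| .
\]
By Lemma~\ref{chaos}, these contributions vanish in expectation as $N\to\infty$ and then $n'\to\infty$. Now take $\eta$ small.
\end{proof}

\section{The saddle point equations and their interpretation in terms of ancestors}

\subsection{The ancestors of a planted frame}

Fix $\tau=(S,C)$ with $C>0$. Under $\PP_\tau$, the spaces $V_n$ with their jets converge to a deterministic object. It is a Hilbert space
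\[
A=V\oplus\ell\,\F(A),\qquad \ell\text{ an isometry},
\]
whose basis is indexed by finite trees. It is the closure of the union of the spaces $V_0=V$ and $V_{n+1}=V\oplus\ell\,\F(V_n)$, and $V_1=V^+$. Extend $C$ by the identity to $\F(A)$. By (F2), the limiting landscape is
\begin{equation}\label{tree}
T_i(a)=S_i(a)+\sum_j\ip{a_j}{\ell\,C^{1/2}\hat a_j}
=\theta_i(a)+\sum_j\ip{\iota a_j}{\hat a_j},\qquad \iota=C^{-1/2}\ell^* .
\end{equation}
Define
\[
y=\iota^*+\partial\theta=\ell\,C^{1/2}+P_V\partial\theta .
\]
Extending $Y$ and $D$ by zero, we have
\begin{equation}\label{ids}
\iota y=1,\qquad \ker\iota=V,\qquad \iota\iota^*=C^{-1},\qquad P_{V^+}y=Y,\qquad y^*y=1+D .
\end{equation}

An \emph{ancestor} is a closed subspace $B\subset A$ with $B=y\,\F(B)$. The \emph{overlap} of a closed subspace $B$ is the compression $r$ of $P_B$ to $V^+$. We say that $B$ is \emph{closed under gradients} if $\partial T$ maps products of vectors of $B$ into $B$.

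\begin{lemma}\label{anc}
A closed subspace $B$ is an ancestor if and only if it is closed under gradients, $\iota B\subset\F(B)$, and $B\cap V=0$. The overlaps of ancestors are exactly the stable solutions of \eqref{sp}.
\end{lemma}

\begin{proof}
By \eqref{tree}, $\partial T\hat a_j-y\hat a_j$ is a sum of contractions of the tensors $\iota a_l$, $l\ne j$. So if $\iota B\subset\F(B)$, closure under gradients is equivalent to $y\F(B)\subset B$. An ancestor then has the three properties, by \eqref{ids}. Conversely, the three properties imply $b-y\iota b\in B\cap V=0$ for all $b\in B$. This proves the first claim.

Let $B$ be any closed subspace, with overlap $r$. Put $z=P_B|_{V^+}$ and $P=\F(P_B)$. The projection onto $y\F(B)$ is $yP(1+DP)^{-1}y^*$. Its restriction to $V^+$ is $y\F(z)\Gamma$, so the overlap of $y\F(B)$ is $Y\br\Gamma$. For an ancestor we obtain \eqref{sp} and
\begin{equation}\label{zeq}
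z=y\F(z)\Gamma=r+\ell(1-P_{\F(V)})\F(z)\Gamma .
\end{equation}

For any solution $r$ of \eqref{sp}, define $z_n$ by iterating the last expression, starting from $z_0=r$. By induction, $z_n=P_{V_{n+1}}z_{n+1}$. Moreover
\[
r^2-\Gamma^*\br P_{\F(V)}\br\Gamma=\Gamma^*\br D\br\Gamma=r-\Gamma^*\br\Gamma,
\]
so $z_n^*z_n$ is the sequence $\rho_n$ of \eqref{stab}. If $r$ comes from an ancestor, then $z_n=P_{V_{n+1}}z$, and $\rho_n\to z^*z=r$.

Conversely, let $r$ be stable. Then $z_n$ converges to a solution $z$ of \eqref{zeq} with $z^*z=P_{V^+}z=r$. These identities say that $z$ is the restriction to $V^+$ of the projection onto its range $B_0$. The spaces $B_{n+1}=y\F(B_n)$ increase, by \eqref{zeq}, and all have overlap $r$. The closure of their union is the required ancestor.
\end{proof}

We now look inside a cluster. Let $E$ be a subspace with an orthonormal basis $b$. The \emph{band} of a landscape over $b$ is the landscape on $E^\perp$ obtained by filling slots with columns of $b$, in all the ways that leave at least two slots free. The band of a standard landscape over a fixed frame is standard. Here we ignore the factor $1+O(1/N)$ caused by the loss of $\dim E$ dimensions.

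Let $B$ be an ancestor and $X$ the basis of $V$. Put
\[
m=P_BX,\qquad q=m^*m<1,\qquad w=(X-m)(1-q)^{-1/2}.
\]
Let $E\subset B$ be spanned by $P_BV^+$ and the range of $\partial T\,\F(m)$.

\begin{lemma}\label{band}
In the band over $E$, all terms of $w$ are orthogonal to $B$. The data of $w$ consist of a type $\tau^\flat=(S^\flat,C^\flat)$ with $C^\flat>0$, followed by standard values. Moreover
\begin{equation}\label{grem}
-J(\tau)=\Sigma_\tau(r)+\big[\tfrac12\log\det(1-q)-J(\tau^\flat)\big].
\end{equation}
\end{lemma}

The bracket is the annealed exponent inside one cluster. Thus \eqref{grem} is the general form of the decomposition $\log\mathcal N_{\mathcal V}+\log\mathcal N_{\mathcal S\in\mathcal V}$ of \cite{BV}.

\begin{proof}
Let $P=\F(P_B)$, $P'=1-P$ and $\iota^\flat=P'\iota$. The kernel of $\iota^\flat$ is $B+V=B\oplus w$, where we identify $w$ with its span. On the range of $P'$ put
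\[
C^\flat=(P'C^{-1}P')^{-1},\qquad \ell^\flat=(\iota^\flat)^*(C^\flat)^{1/2}.
\]
By \eqref{ids}, $\ell^\flat$ is an isometry onto $(B+V)^\perp$. For the band, the role of $\F(U)$ is played by $\F^\flat(U)=\F(E\oplus U)\ominus\F(E)$. The operator $C^\flat-1$ is supported on $P'\F(V)\subset\F^\flat(w)$.

Suppose that each $a_j$ lies in $B$ or in $B^\perp$, and that at least two lie in $B^\perp$. Then every $\hat a_j$ is in the range of $P'$, and we may replace $\iota$ by $\iota^\flat$ in \eqref{tree}. The tensor $\theta$ has at most one index outside $B+V$. Since $\iota\,\partial\theta=1-C^{-1}$, its entries with exactly one such index are given by
\[
(\ell^\flat)^*\partial\theta\,P'=(C^\flat)^{1/2}-(C^\flat)^{-1/2}.
\]
Its restriction to $B\oplus w$ is supported on $E\oplus w$. Let $S^\flat$ be the part of that restriction with at least two indices in $w$. We obtain
\[
T_i(a)=S_i^\flat(a)+\sum_j\ip{a_j}{\ell^\flat(C^\flat)^{1/2}\hat a_j}.
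\]
The entries of $T$ with exactly one index in $B^\perp$ vanish, because $B$ is closed under gradients. It follows that the band terms of $w$ generate the space $A^\flat=w\oplus\ell^\flat\F^\flat(A^\flat)\subset B^\perp$, and that the band has the form \eqref{tree} on it. This proves the first two assertions.

We have $2J(\tau)=\ip\theta T-\log\det C$. The same formula gives $2J(\tau^\flat)$, with $C^\flat$ and with the pairing restricted to entries having at least two indices in $B^\perp$. Let $\bar\theta$ be the restriction of $\theta$ to $B$. Jacobi's identity for complementary minors gives $\det C^\flat=\det C/\det(PCP)$, determinants of compressions being taken on their ranges. Hence
\[
2J(\tau)-2J(\tau^\flat)=\ip{\bar\theta}T-\log\det(PCP).
\]
With $L=P_V\partial\theta\,P$ we have $Py^*yP=PCP+L^*L$ and $q=L(PCP+L^*L)^{-1}L^*$. Therefore
\[
\det(1-q)=\det(PCP)/\det(1+D\br).
\]
Finally, use $\iota=y^*-(\partial\theta)^*$, $\partial\bar\theta=P_B\partial\theta\,P$, $P_ByP=yP$ and $y^*\partial\theta=D$. They give
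\[
\ip{\bar\theta}T=|\bar\theta|^2+\tr(\iota\,\partial\bar\theta)=\tr(D\br)-\sum_i(d_i-1)|\bar\theta_i|^2 .
\]
Since $|\bar\theta_i|^2=\ip{\theta_i}{r^{\otimes d_i}\theta_i}$, these three formulas prove \eqref{grem}.
\end{proof}

\subsection{The cost of planting}

\begin{proposition}\label{K}
\begin{itemize}
\item[(a)] For every type $\tau$ with $C>0$, $\liminf_NK_N(\tau)\ge\kappa(\tau)$.
\item[(b)] Let $\sigma$ be any type. Every sequence of dimensions has a subsequence along which $\limsup K_N(\sigma^t)\le\kappa(\sigma^t)$ for all but countably many $t\in(0,1)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of (a)]
Work along a sequence that realises the lower limit. Fix an ancestor and keep the notation of Lemma~\ref{band}. Let $b$ be an orthonormal basis of $E$ and write $m=ba$.

Consider any bounded landscape with a frame $b$, and let $h$ be its transverse gradient at $b$. For a frame $w'$ orthogonal to $b$, put
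\begin{equation}\label{lift}
X'=ba+w'(1-a^*a)^{1/2}.
\end{equation}
The type of $X'$ is a continuous function of $a$, of the restriction of the landscape to $b$, and of the band type of $w'$, up to an error $c(|w'^*h|+|h\F(a)|)$. This error accounts for the entries with exactly one index outside $b$. In $A$ we have $h\F(a)=0$, and the columns of $h$ lie in $B$, so they are orthogonal to all band terms of $w$. There the choice $w'=w$ gives the type $\tau$.

Apply Lemma~\ref{copies} to landscapes with the degrees of the band, with planted law $\PP_{\tau^\flat}$, with $\sigma=(\tau^\flat)^t$, and with $t$ and $\delta$ small. It supplies a depth $n$.

Now let $G$ have law $\PP_\tau$, conditioned on the likely event $\|G\|\le M$. Approximate $(b,w)$ by a frame in some $V_{n'}\subset A$. Carry this frame to $\R^N$ by the Lanczos basis, and replace it by a uniform point of a small ball around it. The band of $G$ over the resulting $b$, together with the resulting $w$, is tame. By making the approximation and the ball fine enough, we can bring all the quantities above, and the band data up to depth $n$, as close as we like to their values in $A$. This changes the constant of tameness but not $n$.

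Use Lemma~\ref{copies}, after removing from $h$ its small component along the band terms of depth at most $n$. In the coupled landscape, $Z$ is distributed as the planted frame. Its type there tends to $(\tau^\flat)^t$, and its density obeys \eqref{dens}. So, for any $\eta>0$ and suitable $t,\delta$, the following holds with probability at least $1/2$: the frames $w'$ with band type within $\eta$ of $\tau^\flat$ and with $|w'^*h|\le\eta$ have volume at least $e^{-N(J(\tau^\flat)+\eta)}$.

For a uniform $X'$ written as in \eqref{lift}, $w'$ is uniform and $a$ has density proportional to $\det(1-a^*a)^{N/2-O(1)}$. Restricting the integral that defines $\Lambda_\tau$, we get
\[
\Lambda_\tau(G)\ge J(\tau)+\tfrac12\log\det(1-q)-J(\tau^\flat)-O(\eta)=-\Sigma_\tau(r)-O(\eta).
\]
Since $\Lambda_\tau$ concentrates around $K_N(\tau)$, the claim follows from Lemma~\ref{anc}.
\end{proof}

\begin{proof}[Proof of (b)]
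The idea is that two independent samples of the planted frame share an ancestor.

\emph{Step 1: choice of $t$.} Adding noise successively gives a Markov chain $G_t$, with $(G_t,X)$ of law $\PP_{\sigma^t}$. Let $v_t$ be a given term of $(G_t,X)$. For rational $t_0$, the function
\[
t\mapsto\E\big|\E[v_{t_0}v_{t_0}^*\mid G_t]\big|^2
\]
is bounded and nonincreasing for $t>t_0$. By Helly's theorem these countably many functions converge along a subsequence. Let $t$ be a continuity point of all the limits with $t_0<t$. This excludes countably many values.

The conditional expectations form a reverse martingale, and $\E|v_{t'}v_{t'}^*-v_{t_0}v_{t_0}^*|^2\le c(t'-t_0)$ for $t_0<t'$ near $t$. Taking $t_0$ close to $t$, we deduce that
\[
\lim_{t'\downarrow t}\limsup_N\E\big|\E[v_tv_t^*\mid G_t]-\E[v_{t'}v_{t'}^*\mid G_{t'}]\big|^2=0 .
\]
From now on put $\tau=\sigma^t$ and $G=G_t$. The second conditional expectation is a Gibbs average for a noisy version of $G$, so Lemma~\ref{chaos} applies to its average over the noise. Hence $\M=\E[vv^*\mid G]$ satisfies
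\begin{equation}\label{loc}
\lim_n\limsup_N\E|P_n^\perp\M P_n^\perp|^2=0 .
\end{equation}
Pass to a subsequence along which $K_N(\tau)$ tends to its upper limit $K$. We take further subsequences freely.

\emph{Step 2: two samples.} Sample $X'$ from $\mu_{\tau,G}$, independently of $X$ given $G$. Then $(G,X')$ also has law $\PP_\tau$. Objects built from it carry a prime. Take a joint limit in law of all inner products among the terms of $X$ and $X'$, and of all the normalised traces $N^{-1}\tr L_\nu$ from \eqref{chain}. A realisation of the limit consists of two copies $A,A'$ of the tree space inside one Hilbert space. Since $\|G\|$ is bounded, $B=A\cap A'$ is closed under gradients. We claim that almost surely
\begin{equation}\label{orth}
P_{A'}A\subset A,\quad\text{and hence}\quad P_{A'}=P_B\text{ on }A .
\end{equation}

Let $v$ be a term of $X$, and let $e_\lambda$ be the spectral projection of $\M$ onto $[\lambda,\infty)$. The quantity $\E|e_\lambda v|^2$ is monotone and bounded, and we may assume it converges. So we can choose $\lambda_0$ such that $\lim_N\E|(e_\lambda-e_{\lambda_0})v|^2$ is small for all $\lambda<\lambda_0$. Conditional independence gives
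\[
\E|P_n'(1-e_\lambda)v|^2\le\lambda\dim V_n .
\]
Letting $\lambda\downarrow0$, we see that $P_n'v$ is close to $P_n'e_{\lambda_0}v$ for every $n$. Now $e_{\lambda_0}\le\M/\lambda_0$, and \eqref{loc} holds for both frames. For large $n$, the vector $e_{\lambda_0}v$ is therefore close to both $V_n$ and $V_n'$. Thus $P_n'v$ is close to $V_n$, which proves \eqref{orth}.

\emph{Step 3: $\iota B\subset\F(B)$.} For a term $v$ put $\tilde\iota v=\sum_\nu(N^{-1}\tr L_\nu)\phi_\nu$, and extend this to rational linear combinations. Suppose that $G$ has density proportional to $e^{N\varphi}$ with respect to $\gamma$. Integrate by parts along the vector field $a_1\otimes\dots\otimes a_{d_i}$, where the $a_j$ are such combinations. By \eqref{chain}, $N^{-1}$ times its divergence is $\sum_j\ip{\tilde\iota a_j}{\hat a_j}+O(1/N)$, the error coming from unequal free slots. Thus
\begin{equation}\label{ibp}
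\E\,\chi\Big[G_i(a)-(\nabla\varphi)_i(a)-\sum_j\ip{\tilde\iota a_j}{\hat a_j}\Big]\longrightarrow0
\end{equation}
for every smooth compactly supported function $\chi$ of finitely many inner products and normalised traces. The derivative of $\chi$ contributes only $O(1/N)$.

First condition on $X$ alone and use only its terms. Then $\varphi=f_\tau(\tau_0(\cdot,X))$, whose gradient tends to $\theta$. In the limit, \eqref{tree} therefore holds with $\tilde\iota$ in place of $\iota$. Both maps vanish at depth $0$, and both send terms of depth $n+1$ into $\F(V_n)$. Taking one $a_j$ of depth $n+1$ and the others of depth at most $n$ shows by induction that $\tilde\iota=\iota$. Likewise $\tilde\iota=\iota'$ on the terms of $X'$.

Next condition on both frames. Now $\varphi=f_\tau(\tau_0(\cdot,X))+f_\tau(\tau_0(\cdot,X'))-\Lambda_\tau$, and $|\nabla\varphi|\le c(1+\|G\|)$. So \eqref{ibp} gives, almost surely in the limit,
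\[
\Big|\sum_j\ip{\tilde\iota a_j}{\hat a_j}\Big|\le c\prod_j|a_j| .
\]
Given $b\in B$, approximate it by a combination $u$ of terms of $X$ and by a combination $u'$ of terms of $X'$. Put $a_j=u-u'$, keep the other arguments fixed, and let $u,u'\to b$. We find $\ip{\iota b-\iota'b}{\hat a_j}=0$ for all $\hat a_j$. Hence $\iota b=\iota'b$ lies in $\F(A)\cap\F(A')=\F(B)$.

\emph{Step 4: a first moment inside the cluster.} Fix $n$, and let $b$ be a frame with fixed coordinates in the Lanczos basis of $V_n'$. For any frame $X$ put
\[
q_n=X^*P_n'X,\qquad w_n=(1-P_n')X(1-q_n)^{-1/2}.
\]
Let $\tau_n^\flat$ be the type of $w_n$ in the band over $b$, restricted to $(V_n')^\perp$. Given only $X'$ and the jet on $V_n'$, this restricted band is standard. For any band type $\rho$ with $C>0$ it follows that
\[
\E\int e^{Nf_\rho(\tau_n^\flat)}\det(1-q_n)^{-N/2+c}\,dX\le N^c,
\]
for a constant $c$ depending on $n$. The planted frame has law $\mu_{\tau,G}$ given $(G,X')$. At that frame, Markov's inequality gives with high probability
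\begin{equation}\label{first}
\Lambda_\tau(G)\le J(\tau)+\tfrac12\log\det(1-q_n)-f_\rho(\tau_n^\flat)+o(1).
\end{equation}

Fix a realisation of the limit for which Steps 2 and 3 hold, and for which \eqref{first} holds for all $n$ and for countable dense sets of $b$ and $\rho$. The left side of \eqref{first} becomes $K\ge0$. By \eqref{orth}, $q_n\to q=X^*P_BX$. Taking $\rho$ standard shows that $q<1$, that is, $B\cap V=0$. By Lemma~\ref{anc}, $B$ is an ancestor.

Now let $n\to\infty$, let $b$ tend to a basis of $E$, and let $\rho\to\tau^\flat$. The gradients at $w$ lie in $A$. By \eqref{orth} and Lemma~\ref{band}, projecting them off $A'$ is the same as projecting them off $E$. Hence $\tau_n^\flat\to\tau^\flat$. By \eqref{grem}, $K\le-\Sigma_\tau(r)\le\kappa(\tau)$.
\end{proof}

\section{The all-or-nothing law}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{An occurrence must pay for its ancestors.} Suppose that the upper limit in (a) is $-I_0>-\infty$. By a diagonal argument there is a sequence of dimensions along which $\gamma(\Omega_{l,\delta}\ne\emptyset)\ge e^{-NI_0-o(N)}$ for all $l,\delta$. For a large fixed $M$, this remains true if we also require $\|T\|\le M$.

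Fix $n_0$ and $t$, and put $\sigma=\sigma_{n_0}^t$ and $\epsilon=\sum_{j>n_0}J(\tau_j)$. Let $n$ be given by Lemma~\ref{copies} with a small tolerance $\eta$, and take $h=0$. Condition $T$ on $\Omega_{n,\delta}\ne\emptyset$ and $\|T\|\le M$. Select a frame in $\Omega_{n,\delta}$ and perturb it slightly to obtain a tame pair. Since $|S|^2+|C^{1/2}-1|^2\le2J(S,C)$, facts (F2) and (F3) give
\[
|T^\circ-T|^2\le2(\epsilon+\eta)
\]
when $\delta$ and the perturbation are small.

Given $(T,X)$, the tensor $(T^\circ)^t$ is a Gaussian shift of $T^t$. By the chain rule, its law has relative entropy at most $N(I_0+(\epsilon+\eta)/t+o(1))$ with respect to $\gamma$. As $\E_\gamma e^{N\Lambda_\sigma}=1$, the entropy inequality gives
\[
\E\Lambda_\sigma((T^\circ)^t)\le I_0+(\epsilon+\eta)/t+o(1).
\]
On the other hand, $f_\sigma$ is affine in the type. Jensen's inequality for $\mu_{\sigma,G^t}$, Lemma~\ref{copies} and \eqref{match} give
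\[
\E\Lambda_\sigma((T^\circ)^t)\ge\E\Lambda_\sigma(G^t)-O(\eta)-o(1)=K_N(\sigma)-O(\eta)-o(1).
\]
Apply Proposition~\ref{K}(a) and let $\eta\downarrow0$. We obtain
\begin{equation}\label{nec}
\kappa(\sigma_{n_0}^t)\le I_0+\frac1t\sum_{j>n_0}J(\tau_j).
\end{equation}
Letting $n_0\to\infty$ shows that $I(\pi)\le I_0$.

\emph{There is no other obstruction.} Fix $l,\delta$, and let $(G,X)$ have law $\QQ_n$ with $n\ge l$. By (F2), $G$ can be coupled to a standard landscape at distance at most $\sqrt{2J(\pi)}+o(1)$. So $\|G\|$ is bounded with high probability by a constant independent of $n$. By \eqref{dens}, with high probability,
\[
\vol\Omega_{l,\delta/2}(G)\ge e^{-NJ(\pi)-o(N)}.
\]
We may assume that $\delta$ is small. By (F3) there is $\eta>0$, independent of $n$, such that for $t<\eta$, with high probability,
\begin{equation}\label{robust}
\Omega_{l,\delta/2}(G)\subset\Omega_{l,\delta}(T')\qquad\text{whenever }|T'-G^t|\le\eta .
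\end{equation}

Start from any sequence of dimensions. By Proposition~\ref{K}(b) and a diagonal argument, there are a subsequence and some $t<\eta$ such that $\limsup K_N(\sigma_n^t)\le\kappa(\sigma_n^t)$ for every $n$. By \eqref{match} and \eqref{robust}, $\Omega_{l,\delta}$ is nonempty with high probability under $\PP_{\sigma_n^t}$. The entropy inequality then gives
\[
\frac1N\log\gamma(\Omega_{l,\delta}\ne\emptyset)\ge-\kappa(\sigma_n^t)-o(1).
\]
Letting $n\to\infty$ completes the proof of (a).

If $I(\pi)=0$, then $\kappa(\sigma_n^t)\to0$. The transport inequality and \eqref{match} couple a standard $T$ to $G^t$ so that $|T-G^t|\le\eta$ with probability at least $1-2\kappa(\sigma_n^t)/\eta^2-o(1)$. Now \eqref{robust} gives the lower bound in (b), on letting $n\to\infty$. The matching upper bound follows from \eqref{ann} and Markov's inequality.

For (c), the sum in \eqref{nec} vanishes at $n_0=n$. Also the data under $\QQ_n$ converge to $\pi$ at every depth, so the second half of the proof works with this one $n$ for all $l$.
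\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let $\pi$ be $\tau$ followed by standard values, so that $I(\pi)=\sup_t\kappa(\tau^t)$. If this is zero, use Theorem~\ref{main}(b) and Markov's inequality. Otherwise some $\Omega_{l,\delta}$ is empty with high probability. Every frame of type close to $\tau$ must then have data at distance at least $\delta$ from the standard ones at some depth between $1$ and $l$. By (F1), the annealed exponent of such frames is strictly smaller than $-J(\tau)$.

(b) The lower bound follows from Theorem~\ref{main}(b). For the upper bound, fix a large $c$ and a small $\eta$. The set $\{\pi:J(\pi)\le c\}$ is compact in the product topology. Each of its points has a neighbourhood $\Omega_{l,\delta}$ that, with high probability, is empty if $I(\pi)>0$, and contributes at most $e^{N(f(\tau_0)-J(\pi)+\eta)}$ otherwise. Take a finite subcover. It involves only finitely many depths, and outside it the sum of $J$ over those depths exceeds $c$. The uncovered frames therefore have volume at most $e^{-cN+o(N)}$. Since $f$ is bounded on the types available when $\|T\|\le M$, they are negligible for large $c$.
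\end{proof}

\section{Conclusions and future program}

The rule that Baviera and Virasoro took from Derrida's model holds in Gaussian spherical landscapes, with two amendments. One must count complete patterns. One must also test all their stable ancestors, including any that do not belong to a hierarchy chosen in advance. With these amendments, a shortage of clusters is the only obstruction to a pattern of finite annealed exponent, and without that obstruction the annealed volume is the true one.

Our counts are volumes. An exact saddle point has a degenerate matrix $C$, so the theorem reaches it only through configurations with small gradient. Passing to numbers of exact critical points needs a separate argument. For patterns that never become standard, $I(\pi)$ is a limit of finite problems. We have also not shown that the ancestors of a pattern are totally ordered by inclusion. It would be interesting to know when those of zero complexity are, since that would recover an ultrametric tree. Finally, the proof relies on rotation invariance and on Gaussian transport, so it leaves Ising spins and sparse graphs untreated.

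\end{document}
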